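# In-Context Classification Without the Curse of Context Length: Risk Bounds and Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the excess Kullback–Leibler (KL) risk of in-context classification with $T$ pretraining tasks, $N$ examples per prompt, inputs in $[0,1]^p$ and $K$ classes. For $\beta$-Hölder conditional class probabilities with small value index $\alpha$, Liu et al. (2025) obtained the rate $T^{-\gamma/(\gamma+d)}$, where $\gamma=(1+\alpha)\beta$ and $d=(p+K)(N+1)$. We show that this rate is not optimal. If the input distributions of the tasks overlap, for example if they have uniformly bounded densities, transformers attain it with $d$ replaced by $p+\min\{Np,\gamma\}$. The exponent therefore stays bounded away from zero as the context grows, although the tasks need be neither smooth nor low-dimensional. For $\alpha=1$ and overlap level $\Lambda\in[4,\infty]$, we prove that the minimax risk is
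$$\min\Big\{T^{-\frac{2\beta}{2\beta+p(N+1)}},\ (\Lambda^N/T)^{\frac{2\beta}{4\beta+p}}\Big\}$$
up to logarithmic factors. Without any overlap assumption, the correct dimension is $p(N+1)$ for every $\alpha\in[0,1]$. The upper bounds hold for the untruncated KL divergence and extend to multilayer perceptrons (MLPs).

## 1 Introduction

A transformer (Vaswani et al., 2017) pretrained on many tasks can solve a new task from a few labeled examples in its prompt (Brown et al., 2020). This ability is known as in-context learning (ICL). It is commonly modeled by drawing a random task and then drawing the examples from that task (Garg et al., 2022). The best predictor in this model is the posterior predictive distribution, and pretraining amounts to estimating it.

Liu et al. (2025) analyzed this problem for multiclass classification, with the context length $N$ fixed and the number of tasks $T$ growing. Their main theorem bounds the KL risk of a transformer, truncated at level $B$, by
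$$B^2K^{4+\alpha}\,T^{-\frac{(1+\alpha)\beta}{(1+\alpha)\beta+d}}\log^7(KT),\qquad d=(p+K)(N+1).\tag{1}$$
They state a matching lower bound for $\alpha=1$ and conjecture that the exponent is also optimal for $\alpha\in(0,1)$.

Two questions remain. First, the exponent in (1) tends to zero as $N$ grows, so each additional example multiplies the required number of tasks by a power of the inverse accuracy. It is not clear that this cost is real. Second, the lower bound comes from the theory of generic functions on $[0,1]^d$. A prompt is not a generic point of that cube, since its labels are discrete and its examples are independent given the task.

We answer both questions by using this conditional independence. Our contributions are the following.

1. We improve the exponent in (1) for all values of the parameters and remove the truncation (Theorem 4). With no further assumption on the tasks, $d$ can be replaced by $p(N+1)$. Under an overlap condition on the input distributions, it can be replaced by $p+\min\{Np,(1+\alpha)\beta\}$. For example, if $p=\beta=2$, $K=5$, $N=10$ and $\alpha=1$, the rate $T^{-4/81}$ becomes $T^{-2/13}$ in general and $T^{-2/5}$ under overlap.

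2. We prove lower bounds with actual distributions over tasks (Theorem 5). For $\alpha=1$ they match the upper bound jointly in $T$ and the overlap level. Without overlap they match it for every $\alpha$. Thus, for prompts generated by tasks, the conjecture above is false as stated and true with $p(N+1)$ in place of $d$.

3. We give a new approximation scheme (Theorem 2). The network stores a random table of single examples, recombines them into prompts close to its input, and fits a local polynomial to these prompts. The table can be far smaller than a grid on the space of prompts.

## 2 Related Work

### 2.1 Theoretical Analyses of Transformers in ICL

Kim et al. (2024) and Ching et al. (2026) obtain rates that are optimal in the context length once enough tasks are available. The latter also implement local polynomial fitting in a transformer, applied to the examples of the prompt. Liu et al. (2026) and Shi et al. (2026) obtain rates in $T$ governed by a finite intrinsic dimension of the task family. We assume no such dimension.

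The closest result in spirit is that of Wakayama and Suzuki (2026), who also give a bound whose exponent does not involve the context length. They treat regression with squared loss, a single input distribution and smoothness at most one, and their argument uses permutation invariance. We allow task-dependent inputs, any smoothness and vanishing class probabilities. Neither result contains the other. In our setting permutation invariance alone is not enough, by Theorem 5 with $\Lambda=\infty$.

### 2.2 Conditional Probability Estimation

The small value bound and the exponent in (1) are due to Bos and Schmidt-Hieber (2022), and we use their $\chi^2$ argument for the approximation error. Zhang et al. (2023) and Yara and Terada (2024) prove upper and lower bounds for logistic and Hellinger risk with generic covariates. Our oracle inequality is a variant of those of Bos and Schmidt-Hieber (2022) and Liu et al. (2025), proved by the offset symmetrization of Liang et al. (2015).

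### 2.3 Approximation of Mixtures

Approximating a mixture by sampling its components is Maurey's method (Pisier, 1981; Barron, 1993). Vandermeulen and Ledent (2021) and Vandermeulen (2023) use mixtures of products to reduce the effect of dimension in density estimation. Our table builds on these ideas. Here only a conditional probability of the mixture is smooth, and the components may be arbitrarily rough. We also thin each sampled component, which gives the sharp dependence on the overlap level.

## 3 Preliminaries

**Notation.** Let $N\ge1$, $K\ge2$, $m=N+1$ and $\gamma=(1+\alpha)\beta$. Labels in $[K]=\{1,\dots,K\}$ are identified with one-hot vectors. We write $\sigma$ for the ReLU, $\sigma_H$ for the columnwise hardmax and $\boldsymbol\Phi$ for the softmax. Constants, including those in $\lesssim$ and in the phrase "$T$ large", may depend on $p,K,N$ and on the parameters $\alpha,\beta,Q,C_0$ below. They never depend on $T$, $\Lambda$ or the task distribution. As usual, suprema of empirical processes are taken to be measurable.

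### 3.1 In-Context Learning

A task is a probability measure $P$ on $[0,1]^p\times[K]$, with input marginal $P_x$. An *episode* is obtained by drawing $P$ from a prior $\Pi$ and then drawing $(\mathbf x_i,y_i)_{i\le m}$ i.i.d. from $P$. Its law is $\mathbb P=\int P^{\otimes m}\,\Pi(dP)$. The prompt $\mathbf Z\in[0,1]^{(p+K)\times m}$ has columns $(\mathbf x_i,y_i)$, with the query label $y_m$ replaced by zero. The data $\mathcal D_T$ consist of $T$ independent episodes.

### 3.2 The Multiclass Classification Model

The target $\mathbf p_0$ has coordinates $p^0_k(\mathbf Z)=\mathbb P(y_m=k\mid\mathbf Z)$. For a new prompt $\mathbf Z$, define
$$R_B(\mathbf p_0,\hat{\mathbf p})=\mathbb E\sum_kp_k^0(\mathbf Z)\Big(B\wedge\log\frac{p_k^0(\mathbf Z)}{\hat p_k(\mathbf Z)}\Big).$$
The untruncated risk is $R=R_\infty\ge R_B$. The cross-entropy on $n$ episodes is $\ell_n(\mathbf p)=-n^{-1}\sum_t\log p_{y_m^{(t)}}(\mathbf Z^{(t)})$. An estimator with values in a class $\mathcal F$ has optimization gap $\Delta_T=\mathbb E[\ell_T(\hat{\mathbf p})-\inf_{\mathcal F}\ell_T]$.

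### 3.3 Model Classes

Each column of $\mathbf Z$ is extended by a one-hot encoding of its position and padded with zeros to dimension $S$. We then apply $M$ blocks of the form used by Liu et al. (2025). Each block consists of the two maps
$$\mathbf U\mapsto\mathbf U+\sum_{s=1}^S\mathbf W_{O,s}\mathbf W_{V,s}\mathbf U\,[\mathbf A_s\odot\sigma_H(\mathbf A_s)],\qquad \mathbf U\mapsto\mathbf U+\mathbf W_2\,\sigma(\mathbf W_1\mathbf U),$$
where $\mathbf A_s=(\mathbf W_{K,s}\mathbf U)^\top\mathbf W_{Q,s}\mathbf U$ and all weight matrices are $S\times S$. An affine map of the last column gives $K$ logits, which are clipped to $[-4\log T,4\log T]$ and passed to $\boldsymbol\Phi$.

Let $\mathcal F(M,S)$ be the class of these networks with at most $S$ nonzero parameters. It differs from the class of Liu et al. (2025) in having an explicit positional embedding (compare Gurevych et al., 2022), an embedding dimension that grows with $S$, a fixed output head, and no Lipschitz constraints.

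## 4 The Risk Bounds for In-Context Learning

The first two conditions below are those of Liu et al. (2025).

**Definition 1 (Hölder Smoothness).** We write $\mathbf p_0\in\mathcal G(\beta,Q)$ if $\mathbf p_0$ has a simplex-valued version on $[0,1]^d$ whose coordinates have $\beta$-Hölder norm at most $Q$. This norm is the sum of the sup norms of the derivatives of order less than $\beta$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder seminorms of those of order $\lceil\beta\rceil-1$.

**Definition 2 (Small Value Bound).** For $\alpha\in[0,1]$, $\mathbf p_0$ is $\alpha$-SVB if $\mathbb P\{p_k^0(\mathbf Z)\le t\}\le C_0t^\alpha$ for all $k$ and $t\in(0,1]$.

**Definition 3 (Overlap).** A prior has overlap level $\Lambda\in[1,\infty)$ if there is a probability measure $\mu$ such that $P_x\ll\mu$ almost surely and
$$\int\|dP_x/d\mu\|_\infty^N\,\Pi(dP)\le\Lambda^N.$$
By convention, every prior has overlap level $\infty$.

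The measure $\mu$ need not be known. A common input distribution gives $\Lambda=1$, and Lebesgue densities bounded by $\Lambda$ give level $\Lambda$. The condition places no restriction on the labels.

Let $\mathcal P(\alpha,\beta,\Lambda)$ be the set of priors satisfying Definitions 1–3. The case $\Lambda=\infty$ is the setting of (1). For $\kappa\ge0$ put
$$\rho_T(\gamma,\kappa)=\min\Big\{T^{-\frac{\gamma}{\gamma+pm}},\ (\Lambda^N/T)^{\frac{\gamma}{\gamma+\kappa+p}}\Big\},\qquad\varepsilon_T=\rho_T(\gamma,\gamma).$$
The number $\varepsilon=\rho_T(\gamma,\kappa)$ lies in $[1/T,1]$ and solves
$$T\varepsilon=\min\big\{\varepsilon^{-pm/\gamma},\ \Lambda^N\varepsilon^{-(p+\kappa)/\gamma}\big\}.\tag{2}$$

The uniform empirical entropy $\mathcal V_n(\mathcal F)$ is the logarithm of the $1/n$-covering number of $\{\log\mathbf p:\mathbf p\in\mathcal F\}$ in the maximum norm over $n$ prompts and $K$ classes, maximized over the choice of prompts.

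**Theorem 1 (Oracle Inequality).** *Consider $n$ i.i.d. pairs of a prompt and a label with conditional class probabilities $\mathbf p_0$. Suppose all coordinates of all members of $\mathcal F$ are at least $e^{-A}$, where $A\ge1\vee\log n$. For every estimator $\hat{\mathbf p}\in\mathcal F$ and every fixed $\mathbf q\in\mathcal F$,*
$$R(\mathbf p_0,\hat{\mathbf p})\le2R(\mathbf p_0,\mathbf q)+2\,\mathbb E[\ell_n(\hat{\mathbf p})-\ell_n(\mathbf q)]+\frac{CA\,(\mathcal V_n(\mathcal F)+K)}{n}.$$

The proof is in Appendix A. We use this inequality both for the trained network and inside the proof of the next result, which is the source of the improvement.

**Theorem 2 (Approximation).** *Let $\Pi\in\mathcal P(\alpha,\beta,\Lambda)$, let $T$ be large, and write $\varepsilon=\varepsilon_T$. There is $\tilde{\mathbf q}\in\mathcal F(M,S)$ with*
$$M\lesssim\log^5T,\qquad S\lesssim\min\big\{\varepsilon^{-pm/\gamma},\ \Lambda^N\varepsilon^{-1-p/\gamma}\big\}\log^6T,\qquad R(\mathbf p_0,\tilde{\mathbf q})\lesssim\varepsilon\log^2T.$$

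To see where the second term comes from, divide $[0,1]^p$ into $J\asymp\varepsilon^{-p/\gamma}$ cells. Storing a polynomial for each tuple of cells takes $J^m$ parameters. Instead, for bounded $\Lambda$, sample about $1/\varepsilon$ tasks, and for each task store at most one example per position and cell. Any $m$ examples stored for one task in different positions form an episode. A table of size $J/\varepsilon$ therefore supplies each tuple of cells with as many episodes as an independent sample of size $J^m/\varepsilon$ would. Samples for different tuples are dependent, but this does not affect the expected risk. Appendix B gives the proof.

**Lemma 3 (Entropy).** *$\mathcal V_T(\mathcal F(M,S))\lesssim SM\,(M+\log(ST))$.*

This follows from a standard count of sign patterns (Bartlett et al., 2019; Gurevych et al., 2022), given in Appendix C. We can now state the main result.

**Theorem 4.** *Let $\alpha\in[0,1]$, $\beta>0$ and $\Lambda\in[1,\infty]$. Take $M=\lceil C_*\log^5T\rceil$ and $S=\lceil C_*T\varepsilon_T\log^6T\rceil$, with $C_*$ a sufficiently large constant. For $T$ large, every $\Pi\in\mathcal P(\alpha,\beta,\Lambda)$ and every estimator $\hat{\mathbf p}\in\mathcal F(M,S)$ satisfy*
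$$R(\mathbf p_0,\hat{\mathbf p})\le2\Delta_T+C\min\Big\{T^{-\frac{(1+\alpha)\beta}{(1+\alpha)\beta+p(N+1)}},\ \Big(\frac{\Lambda^N}{T}\Big)^{\frac{(1+\alpha)\beta}{2(1+\alpha)\beta+p}}\Big\}\log^{17}T.$$
*In particular, if $\Lambda<\infty$ is fixed and $\Delta_T\lesssim\varepsilon_T$, the rate is $T^{-\gamma/(\gamma+d_*)}$ up to logarithmic factors, where $d_*=p+\min\{Np,\gamma\}$.*

The first term in the minimum only uses the discreteness of the labels. The second shows that, once $Np>\gamma$, further examples do not change the exponent. Unlike (1), our bound does not display the dependence of the constant on $K$.

**Proof of Theorem 4.** By (2), the network $\tilde{\mathbf q}$ of Theorem 2 belongs to $\mathcal F(M,S)$ after padding with zeros. Apply Theorem 1 with $n=T$, $\mathbf q=\tilde{\mathbf q}$ and $A=\log K+8\log T$. The first term is $O(\varepsilon_T\log^2T)$ and the second is at most $2\Delta_T$. Lemma 3 gives $\mathcal V_T\lesssim T\varepsilon_T\log^{16}T$, which bounds the third. ∎

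## 5 Lower Bounds

The infimum below is over all estimators based on $\mathcal D_T$.

**Theorem 5.** *There is $Q_0=Q_0(\beta,p,K,N)$ such that, for $Q\ge Q_0$, $C_0\ge2K$, $\Lambda\in[4,\infty]$ and $B\in[2,\infty]$,*
$$\inf_{\hat{\mathbf p}}\ \sup_{\Pi\in\mathcal P(\alpha,\beta,\Lambda)}R_B(\mathbf p_0,\hat{\mathbf p})\ \gtrsim\ \rho_T(2\beta,2\beta)+\rho_T(\gamma,\alpha\beta).$$

The proof is in Appendix D. Under these conditions, Theorem 4 is minimax optimal up to logarithmic factors in each of the following cases.

- $\alpha=1$, for every $\Lambda\in[4,\infty]$. For fixed finite $\Lambda$ and $Np\ge2\beta$, the rate is $T^{-2\beta/(4\beta+p)}$. The power of $\Lambda$ is sharp as well.
- $\Lambda=\infty$, for every $\alpha\in[0,1]$. Some condition such as overlap is therefore necessary for an exponent free of $N$.
- More generally, $\Lambda^N\ge T^{(Np-\alpha\beta)/(\gamma+pm)}$, for every $\alpha\in[0,1]$.

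The lower bound $T^{-2\beta/(2\beta+d)}$ quoted by Liu et al. (2025) is the classical one for covariates that fill $[0,1]^d$. Theorem 4 shows that it does not hold for prompts.

## 6 In-Context Learning Beyond Transformers

Our construction uses attention only to collect the tokens, so the improvement carries over to MLPs. Let $\mathcal F_{\rm mlp}(L,S)$ consist of ReLU networks on $\operatorname{vec}(\mathbf Z)$ with $L$ hidden layers, width $S$ and at most $S$ nonzero parameters of any magnitude, followed by the same clipping and softmax.

**Theorem 6.** *In the setting of Theorem 4, take $L=\lceil C_*\log^5T\rceil$ and $S=\lceil C_*T\varepsilon_T\log^{11}T\rceil$. Every estimator $\hat{\mathbf p}\in\mathcal F_{\rm mlp}(L,S)$ satisfies $R(\mathbf p_0,\hat{\mathbf p})\le2\Delta_T+C\varepsilon_T\log^{22}T$.*

**Proof of Theorem 6.** Appendix B computes the logits of $\tilde{\mathbf q}$ by a graph of affine and ReLU nodes, of size $O(T\varepsilon_T\log^6T)$ and depth $O(\log^5T)$. Arrange it in layers, carrying values forward by $t=\sigma(t)-\sigma(-t)$. This multiplies the size by $O(\log^5T)$. The proof of Lemma 3 without the attention steps gives $\mathcal V_T\lesssim SL(L+\log(ST))$. Now apply Theorem 1. ∎

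## 7 Discussions

For $\alpha=1$, the number of tasks needed to reach risk $\varepsilon$ is
$$\min\big\{\varepsilon^{-1-p(N+1)/(2\beta)},\ \Lambda^N\varepsilon^{-2-p/(2\beta)}\big\}$$
up to logarithmic factors. For long contexts, the length thus affects the power of $\varepsilon$ only when the tasks concentrate on different inputs.

Several questions remain open. For $\alpha<1$, fixed finite $\Lambda$ and $Np>\alpha\beta$, our bounds do not match, although both exponents stop depending on $N$ once $Np\ge2\beta$. The first lower bound uses tasks that differ in their input distributions, so faster rates may hold when $\Lambda=1$. Our constants depend on $N$ and $K$. Finally, like (1), our bounds do not show that gradient descent makes $\Delta_T$ small.

## Appendix A. Proof of Theorem 1

Write $\mathsf P$ and $\mathsf P_n$ for population and sample means, and set $b=A+2$. For $\mathbf p\in\mathcal F$, let $g=\log(p^0_y(\mathbf Z)/p_y(\mathbf Z))\le A$ and $f=g\vee(-A)$.

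For $u\le A$ we have $u^2\le b(u-1+e^{-u})$. Indeed, $u-1+e^{-u}$ is at least $u^2/2$ for $u\le0$ and at least $u^2/(2+u)$ for $u\ge0$. Since $\mathsf Pe^{-g}\le1$, it follows that
$$\mathsf Pf^2\le\mathsf Pg^2\le b\,\mathsf Pg\le b\,\mathsf Pf.$$
Therefore $\mathsf Pf-2\mathsf P_nf\le2(\mathsf P-\mathsf P_n)f-\mathsf Pf^2/b=I_1+I_2/(3b)$, where
$$I_1=2(\mathsf P-\mathsf P_n)f-\frac{(\mathsf P+\mathsf P_n)f^2}{3b},\qquad I_2=\tfrac32(\mathsf P_n-\mathsf P)f^2-\tfrac12(\mathsf P+\mathsf P_n)f^2.$$
Introduce an independent copy of the sample and Rademacher signs $U_t$. Jensen's inequality and $|f|\le A$ give
$$\mathbb E\sup I_1\le2\,\mathbb E\sup\mathsf P_n\Big(2Uf-\frac{f^2}{3b}\Big),\qquad\mathbb E\sup I_2\le\mathbb E\sup\mathsf P_n\Big(3Uf^2-\frac{f^4}{A^2}\Big).$$

For fixed $v\in\mathbb R^n$ and $c>0$, we have $\mathbb E\exp\{2c\sum_t(U_tv_t-cv_t^2)\}\le1$. Hence the expected maximum of $n^{-1}\sum_t(U_tv_t-cv_t^2)$ over $e^V$ vectors is at most $V/(2cn)$. Given the sample, the functions $f$ have a $1/n$-cover of size $e^{\mathcal V_n}$ with values in $[-A,A]$. Passing to this cover changes the two suprema by $O(1/n)$ and $O(A/n)$. Consequently,
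$$\mathbb E\sup(\mathsf Pf-2\mathsf P_nf)\lesssim A(\mathcal V_n+1)/n.$$

Finally, $0\le f-g\le(\log(1/p^0_y)-A)_+$, and the last expression has mean at most $Ke^{-A}\le K/n$. For $\mathbf p=\hat{\mathbf p}$ we have $R(\mathbf p_0,\hat{\mathbf p})\le\mathbb E\,\mathsf Pf$ and $\mathbb E\,\mathsf P_ng=R(\mathbf p_0,\mathbf q)+\mathbb E[\ell_n(\hat{\mathbf p})-\ell_n(\mathbf q)]$. Combining these bounds proves the theorem. ∎

## Appendix B. Proof of Theorem 2

### B.1 A Supporting Lemma

Fix a constant $c\ge1$. A *program* is a directed acyclic graph whose inputs are the entries of $\mathbf Z$. Every other node computes an affine map, a ReLU, a product of two numbers, or one of $\log t$ and $t^{-1/2}$ after clipping $t$ to $[1/T,T^c]$. Its size is the number of nodes and edges. Maxima and minima can be formed from these operations, as can reciprocals on $[1/T,T^c]$.

**Lemma 7.** *Suppose a program with $K$ outputs has size $s\le T^c$ and depth at most $c\log T$. Suppose its weights, and its node values on a set $\mathcal Z$ of prompts, are bounded by $T^c$ in absolute value. Then its outputs can be approximated within $1/T$ on $\mathcal Z$ by a graph of affine and ReLU nodes of size $O(s\log^5T)$ and depth $O(\log^5T)$. The outputs of this graph are the unclipped logits of a transformer with $M\lesssim\log^5T$ and $S\lesssim s\log^5T$.*

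*Proof.* Each node is $T^{O(1)}$-Lipschitz within distance one of its exact input. It therefore suffices to approximate each operation to accuracy $\eta=\exp(-C\log^2T)$. Multiplication on $[-D,D]^2$ can be approximated to accuracy $\eta$ by a ReLU network of size and depth $O(\log(D/\eta))$, by rescaling Proposition 3 of Yarotsky (2017). Here this is $O(\log^2T)$.

Let $f$ be $\log t$ or $t^{-1/2}$, and let $[t]_l$ denote $t$ clipped to $[2^l/T,2^{l+1}/T]$. On $[1/T,T^c]$,
$$f(t)=f(1/T)+\sum_{l\ge0}\{f([t]_l)-f(2^l/T)\},$$
with $O(\log T)$ terms. On each interval the Taylor series at the midpoint converges geometrically with ratio $1/3$, so $O(\log^2T)$ multiplications suffice. Each such node thus costs size $O(\log^5T)$ and depth $O(\log^4T)$.

For the transformer, use $m$ heads in the first block. The key of head $i$ is the $i$th position coordinate, and its query is the sum of the position coordinates. Its score is one for token $i$ and zero otherwise, so it copies token $i$ into unused coordinates. The last column then holds the whole prompt and the constant one. Give each node of the graph its own unused coordinate. The $l$th feed-forward map writes the nodes of depth $l$, using $t=\sigma(t)-\sigma(-t)$ for affine nodes. All later attention weights are zero, and the residual connections preserve earlier values. ∎

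### B.2 The Construction

**Step 1. Local polynomials.** Put $h=\varepsilon^{1/\gamma}$. A shifted grid of mesh $h$ divides $[0,1]^p$ into $J\asymp\varepsilon^{-p/\gamma}$ cells. Call a prompt *regular* if all its inputs are at distance more than $h/T$ from the grid hyperplanes. Averaging over shifts shows that, for some shift, irregular prompts have probability at most $2pm/T$. Fix this shift. A tuple of cells $\mathbf a=(a_1,\dots,a_m)$ also denotes the event that $\mathbf x_i\in a_i$ for all $i$.

Let $\boldsymbol\varphi(\mathbf Z)$ list the products of an indicator of the context labels with a monomial of degree less than $\beta$ in $(\mathbf x_1,\dots,\mathbf x_m)$. On prompts, each of these is a product of entries of $\mathbf Z$. For $\theta=(\theta_1,\dots,\theta_K)\in\mathbb R^r$, where $r\ge2$ is a constant, set
$$\mathbf t_\theta=(\langle\theta_k,\boldsymbol\varphi\rangle)_{k\le K},\qquad\boldsymbol\pi_\theta=\boldsymbol\Phi\big(\log(\mathbf t_\theta\vee T^{-1})\big).$$
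For $\|\theta\|\le T^2$ and $T$ large, these logits lie in $[-\log T,3\log T]$ and are $O(T)$-Lipschitz in $\theta$. Hence, for $n\le T^2$, Theorem 1 applies to $\{\boldsymbol\pi_\theta:\|\theta\|\le T^2\}$ with $A\lesssim\log T$ and $\mathcal V_n\lesssim\log T$.

For each $\mathbf a$ and each vector of context labels, take the Taylor polynomials $u_k$ of $p_k^0$ in the inputs at a point of $\mathbf a$. They sum to one, have bounded coefficients, and satisfy $|u_k-p_k^0|\le\delta:=C_1h^\beta$ on $\mathbf a$, where we take $C_1\ge4$. For large $T$ we have $4/T\le\delta\le1/(2K)$. The functions $q_k=(u_k+2\delta)/(1+2K\delta)$ sum to one and satisfy
$$q_k\ge(p^0_k+\delta)/2\ge2/T,\qquad|q_k-p_k^0|\le(2K+3)\delta.$$
Thus $\mathbf q=\mathbf t_{\theta^*_{\mathbf a}}=\boldsymbol\pi_{\theta^*_{\mathbf a}}$ on $\mathbf a$, for some $\theta^*_{\mathbf a}$ with $\|\theta_{\mathbf a}^*\|\le C_2$. Since KL is bounded by $\chi^2$, the small value bound gives
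$$R(\mathbf p_0,\mathbf q)\lesssim\delta^2\sum_k\mathbb E\frac1{p^0_k+\delta}\lesssim\delta^2\Big(1+\int_1^{1/\delta}u^{-\alpha}\,du\Big)\lesssim\varepsilon\log T.\tag{3}$$

On regular prompts, the indicator that an input $\mathbf x$ lies in the grid cube with lower corner $\mathbf v$ equals
$$1\wedge\sigma\Big(\frac Th\min_{l\le p}\min\{x_l-v_l,\ v_l+h-x_l\}\Big).$$
So a program of size $O(J^m)$ computes $\theta^*_{\mathbf a}$ for the tuple containing a regular prompt. If the first term attains the minimum in Theorem 2, go to Step 5 with these coefficients. In Steps 2–4 we assume that the second term does, so that $\Lambda^NJ/\varepsilon\asymp T\varepsilon$ by (2).

**Step 2. A random table.** Put $\nu_a=\mu(a)+1/J$ and $\lambda_P=\max_aP_x(a)/\nu_a$. Then $\sum_a\nu_a=2$ and $0<\lambda_P\le J\wedge\|dP_x/d\mu\|_\infty$.

Draw a Poisson process of tasks with finite intensity $\varepsilon^{-1}\lambda_P^m\,\Pi(dP)$. Each task gets a row with independent entries indexed by a position $i\le m$ and a cell $a$. Entry $(i,a)$ contains an example with sub-probability law
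$$\frac{P\big(\cdot\cap(a\times[K])\big)}{\lambda_P\,\nu_a},$$
and is empty with the remaining probability. As $\nu_a\ge1/J$, a row has on average at most $mJ/\lambda_P$ nonempty entries. The total number $E$ of nonempty entries therefore satisfies
$$\mathbb E\,E\le\frac{mJ}{\varepsilon}\int\lambda_P^N\,\Pi(dP)\le\frac{mJ\Lambda^N}{\varepsilon}\lesssim T\varepsilon.\tag{4}$$

A row is *complete* for $\mathbf a$ if its entries $(1,a_1),\dots,(m,a_m)$ are all nonempty, in which case they form an episode. Let $\nu_{\mathbf a}=\prod_i\nu_{a_i}$. By Poisson marking, these episodes form a Poisson process with intensity
$$\int\frac{P^{\otimes m}(\cdot\cap\mathbf a)}{\lambda_P^m\,\nu_{\mathbf a}}\,\frac{\lambda_P^m}{\varepsilon}\,\Pi(dP)=\frac{\mathbb P(\cdot\cap\mathbf a)}{\varepsilon\,\nu_{\mathbf a}}.$$
Suppose $\mathbb P(\mathbf a)>0$. Given their number $n_{\mathbf a}$, the episodes are i.i.d. from $\mathbb P(\cdot\mid\mathbf a)$. The conditional class probabilities of this law are still $\mathbf p_0$, because $\mathbf a$ is determined by the prompt. Since $n_{\mathbf a}$ is Poisson,
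$$\mathbb E\frac1{n_{\mathbf a}+1}\le\frac{\varepsilon\,\nu_{\mathbf a}}{\mathbb P(\mathbf a)}.\tag{5}$$

**Step 3. A convex local fit.** Define the convex, continuously differentiable functions
$$\psi(t)=-\log(t\vee T^{-1})+T\sigma(T^{-1}-t),\qquad\chi(t)=\frac1T+\frac T4\big\{\sigma(t)^2-\sigma(t-2/T)^2\big\}.$$
We have $\psi'(t)=-1/(t\vee T^{-1})$ and $\chi'(t)=1\wedge\sigma(Tt/2)$. Also $\chi(t)\ge t\vee T^{-1}$, with equality for $t\ge2/T$. Summing over the episodes $(\mathbf Z',y')$ of the rows complete for $\mathbf a$, set
$$F(\theta)=\|\theta\|^2+\sum\Big\{\psi\big(t_{\theta,y'}(\mathbf Z')\big)+\sum_k\chi\big(t_{\theta,k}(\mathbf Z')\big)-1\Big\}.$$
Since $\log u\le u-1$, each term in braces is at least $-\log\pi_{\theta,y'}(\mathbf Z')\ge0$, with equality in the first inequality at $\theta^*=\theta^*_{\mathbf a}$.

Suppose $n_{\mathbf a}\le T^2$. We minimize $F$ by the ellipsoid method. Start from $\mathbf c=0$ and $\mathbf G=(C_2+1)\mathbf I$, and iterate
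$$\mathbf u=\frac{\mathbf G^\top\nabla F(\mathbf c)}{1\vee\|\mathbf G^\top\nabla F(\mathbf c)\|},\qquad\mathbf c^+=\mathbf c-\frac{\mathbf G\mathbf u}{r+1},\qquad\mathbf G^+=\frac{r\,\mathbf G(\mathbf I-\mathbf u\mathbf u^\top)}{\sqrt{r^2-1}}+\frac{r\,\mathbf G\mathbf u\mathbf u^\top}{r+1}.$$
The current ellipsoid is $\{\mathbf c+\mathbf G\mathbf v:\|\mathbf v\|\le1\}$. If $\|\mathbf u\|=1$, the next one contains the half where $\langle\mathbf u,\mathbf v\rangle\le0$, and the ratio of their volumes is at most $e^{-1/(2r+2)}$ (Grötschel et al., 1988, Chapter 3).

Within distance one of $\theta^*$ we have $\|\nabla F\|\lesssim T^3$. So, for large $T$, $F\le F(\theta^*)+1$ on the ball $\mathcal U$ of radius $T^{-4}$ about $\theta^*$. This ball lies in the initial ellipsoid. Suppose it lies in the current one and $F(\mathbf c)>F(\theta^*)+2$. By convexity, every $\mathbf c+\mathbf G\mathbf v\in\mathcal U$ satisfies $\langle\mathbf G^\top\nabla F(\mathbf c),\mathbf v\rangle<-1$. Hence $\|\mathbf u\|=1$ and $\mathcal U$ lies in the next ellipsoid.

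Comparing volumes shows that one of the first $\lceil C\log T\rceil$ centers $\mathbf c_l$ has $F(\mathbf c_l)\le F(\theta^*)+2$. Let $\hat\theta_{\mathbf a}$ be the average of these centers with weights proportional to $\sigma(1+\min_jF(\mathbf c_j)-F(\mathbf c_l))$. The unnormalized weights sum to at least one, and convexity gives
$$F(\hat\theta_{\mathbf a})\le F(\theta^*)+3.$$
Since $F(\theta^*)\le C_2^2+T^2\log T$, we get $\|\hat\theta_{\mathbf a}\|\le T^2$. Moreover, the summed cross-entropy of $\boldsymbol\pi_{\hat\theta_{\mathbf a}}$ on the local sample exceeds that of $\mathbf q$ by at most $C_2^2+3$. If $n_{\mathbf a}>T^2$, define $\hat\theta_{\mathbf a}=\theta^*_{\mathbf a}$.

Let $R_{\mathbf a}$ denote risk under $\mathbb P(\cdot\mid\mathbf a)$. Conditionally on $n_{\mathbf a}$, Theorem 1 bounds the expected risk of $\boldsymbol\pi_{\hat\theta_{\mathbf a}}$ on $\mathbf a$ by
$$2R_{\mathbf a}(\mathbf p_0,\mathbf q)+\frac{C\log^2T}{n_{\mathbf a}+1}.$$
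This bound also holds, trivially, when $n_{\mathbf a}=0$ or $n_{\mathbf a}>T^2$. Let $\bar{\mathbf q}$ equal $\boldsymbol\pi_{\hat\theta_{\mathbf a}}$ on each $\mathbf a$. Multiply by $\mathbb P(\mathbf a)$ and sum, using (3), (5) and $\sum_{\mathbf a}\nu_{\mathbf a}=2^m$. The risk of $\bar{\mathbf q}$, averaged over tables, is then $O(\varepsilon\log^2T)$.

By (4) and Markov's inequality, some table satisfies both
$$E\lesssim T\varepsilon\qquad\text{and}\qquad R(\mathbf p_0,\bar{\mathbf q})\lesssim\varepsilon\log^2T.$$
Fix this table and delete its empty rows. For large $T$, every $n_{\mathbf a}$ is at most $E\le T^2$.

**Step 4. Computing the fit.** Given a regular prompt, compute the $mJ$ indicators $\mathbf 1\{\mathbf x_i\in a\}$. Encode a nonempty entry $(\mathbf x',y')$ as $(1,\mathbf x',y')$ and an empty entry as zero. For each row and position $i$, form
$$\sum_a\mathbf 1\{\mathbf x_i\in a\}\cdot\text{entry}(i,a).$$
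These linear maps have $O(E)$ nonzero weights in total. They retrieve the entries belonging to the tuple $\mathbf a$ that contains the prompt. The product of the $m$ leading coordinates indicates whether the row is complete.

Each evaluation of $F$ and $\nabla F$ now has constant depth and size $O(E+1)$. Hence a program of depth $O(\log T)$ and size $O(J+(E+1)\log T)=O(T\varepsilon\log T)$ computes $\hat\theta_{\mathbf a}$. Since $\|\mathbf u\|\le1$, each iteration at most doubles the operator norm of $\mathbf G$. All weights and node values are therefore bounded by a fixed power of $T$.

**Step 5. Conclusion.** In either case, append a constant number of nodes that compute the logits $\log(\mathbf t_\theta(\mathbf Z)\vee T^{-1})$ from the selected coefficients. By (2), Lemma 7 gives a transformer of the stated size. On regular prompts its logits are within $1/T$ of the exact ones, so the clipping is inactive and the KL loss increases by at most $2/T$. Irregular prompts contribute $O(T^{-1}\log T)$ to the risk. As $\varepsilon\ge1/T$, the theorem follows. ∎

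## Appendix C. Proof of Lemma 3

Any $u$ polynomials of degree at most $k\ge1$ in $S$ real variables realize at most $(Cuk)^S$ sign patterns in $\{-1,0,1\}^u$ (Warren, 1968; Pollack and Roy, 1993). Fix $T$ prompts and one of the at most $(CMS^3)^S$ choices of $S$ positions for the nonzero parameters.

Suppose $\mathbb R^S$ is partitioned so that, on each piece, all entries entering a block are polynomials of degree at most $k$ in the parameters. Refine the partition by the signs of the at most $TSm^3$ differences of attention scores. This fixes every hardmax, and the attention outputs have degree at most $3k+4$. Refine again by the signs of the $TSm$ ReLU inputs. The block outputs then have degree at most $3k+6$. Starting from $k=0$, the logits have degree at most $3^{M+1}$.

Refine once more by comparing each logit with a grid of mesh at most $1/(2T)$ on the clipping interval. On each final piece, the log-probabilities at the $T$ prompts vary by at most $1/T$. There are $2M+1$ refinements, and each multiplies the number of pieces by at most $(CT^3S\,3^M)^S$. Taking logarithms proves the lemma. ∎

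## Appendix D. Proof of Theorem 5

### D.1 A Supporting Lemma

We use the following form of the standard mutual information bound.

**Lemma 8.** *Let $\xi$ be uniform on a compact set of volume at least one in $\mathbb R^n$ that contains $0$. Let $\Pi_\xi$ be priors with episode laws $\mathbb P_\xi$, and suppose that, for some $\varepsilon,w>0$:*

*(i) $\mathbb E_\xi\,\mathrm{KL}(\mathbb P_\xi\|\mathbb P_0)\lesssim\varepsilon$ and $T\varepsilon\lesssim n$.*

*(ii) There are distinct prompts $z_1,\dots,z_n$, an orthogonal matrix $\mathbf O$ and a function $\Psi$ on $[-1,1]$ with $\Psi'\gtrsim\sqrt{\varepsilon/w}$ such that, for all $\xi$ and $i$,*
$$\|\mathbf O\xi\|_\infty\le1,\qquad\mathbb P_\xi(\mathbf Z=z_i)\gtrsim w/n,\qquad\sqrt{p_1^0(z_i)}=\Psi((\mathbf O\xi)_i).$$

*Then every estimator has $\mathbb E_\xi R_B\gtrsim\varepsilon$ for all $B\ge2$.*

*Proof.* For $B\ge2$ we have $B\wedge\log(u/v)\ge2(1-\sqrt{v/u})$. The truncated loss is therefore at least $\sum_k(\sqrt{p_k^0}-\sqrt{\hat p_k})^2$. Project each $\sqrt{\hat p_1(z_i)}$ onto the range of $\Psi$, invert $\Psi$, and apply $\mathbf O^\top$. This gives an estimator $\hat\xi$ with
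$$\mathbb E_\xi R_B\gtrsim\varepsilon\,\mathbb E\|\hat\xi-\xi\|^2/n.$$
The differential entropy of $\xi$ is nonnegative, and $I(\xi;\mathcal D_T)\le T\,\mathbb E_\xi\mathrm{KL}(\mathbb P_\xi\|\mathbb P_0)\le Cn$. Since Gaussians maximize entropy for a given second moment,
$$-Cn\le h(\xi\mid\mathcal D_T)\le\frac n2\log\big(2\pi e\,\mathbb E\|\hat\xi-\xi\|^2/n\big).$$
Thus $\mathbb E\|\hat\xi-\xi\|^2\gtrsim n$. ∎

Both constructions below use at most $2mJ$ points of $[0,1/2]^p$, called *sites*, at mutual max-distance at least $h\asymp J^{-1/p}$, with $h\le1$. In any dimension, let $\varphi$ be a smooth $[0,1]$-valued bump with $\varphi(0)=1$ and support in the max-norm ball of radius $1/3$. Write $\mathbf X$ for the $m$ inputs of a prompt and $\mathbf Y$ for its context labels. For a prompt $z$ whose inputs are sites, put
$$\varphi_z(\mathbf Z)=\varphi((\mathbf X-\mathbf X_z)/h)\,\varphi(\mathbf Y-\mathbf Y_z).$$
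These functions have disjoint supports, so $\sum_zc_z\varphi_z$ has Hölder norm $O(h^{-\beta}\max_z|c_z|)$.

### D.2 The Bound $\rho_T(2\beta,2\beta)$

**Step 1. Parameters.** Let $\varepsilon=\rho_T(2\beta,2\beta)$, $J=\lceil\varepsilon^{-p/(2\beta)}\rceil$ and $L=J\wedge\lfloor\Lambda/4\rfloor$. Let $k\ge0$ be the largest integer with $2^k\le\min\{J/L,\ J^{2\beta/(pN)}\}$. Put
$$r=2^{kN},\qquad a=\sqrt r\,J^{-\beta/p}\le1,\qquad n=L^NrJ.$$
By (2), $n\gtrsim\min\{J^m,\Lambda^NJ^{1+2\beta/p}\}\ge T\varepsilon$.

Let $G=(\{0,1\}^k)^N$, and let $\mathbf H=r^{-1/2}((-1)^{g\cdot v})_{v,g\in G}$ be the orthogonal Walsh matrix. Define
$$\mathcal B=\{\omega\in\mathbb R^G:\|\omega\|_\infty\le1,\ \|\mathbf H\omega\|_\infty\le1\}.$$
The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967). Hence $\operatorname{vol}(\mathcal B)\ge(2\pi)^{r/2}\,0.68^{2r}\ge1$.

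The set $\mathcal B$ is invariant under negation and under $\omega(g)\mapsto(-1)^{g\cdot v}\omega(g)$, since the latter map permutes the entries of $\mathbf H\omega$. So a uniform point of $\mathcal B$ has centered, uncorrelated coordinates. Let $\xi=(\xi_{b,j})_{b\in[L]^N,\,j\in[J]}$ have independent blocks, each uniform on $\mathcal B$.

**Step 2. The prior.** The sites form $m$ groups. Group $i\le N$ has sites $(b_i,v_i,e)\in[L]\times\{0,1\}^k\times\{\pm1\}$. Group $m$ has sites $(j,e)\in[J]\times\{\pm1\}$.

To draw a task, choose $b\in[L]^N$, $g\in G$ and signs $s_1,\dots,s_m$ independently and uniformly. Given these, choose independent signs $u_j$ with means $a\,\xi_{b,j}(g)$. An input picks a uniform group and then a site in that group, with probability
$$\frac{1+e\,s_i(-1)^{g_i\cdot v_i}/2}{2^{k+1}}\ \text{ for }(b_i,v_i,e),\qquad\frac{1+e\,s_mu_j/2}{2J}\ \text{ for }(j,e).$$
In group $i\le N$, only sites with the chosen $b_i$ are used. Within a task, the label is independent of the input and equals $y$ with probability $(1+\eta\zeta_y/2)/K$, where $\eta=\prod_is_i$ and $\zeta=(1,-1,0,\dots,0)$.

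Let $\mu$ pick a uniform group and a uniform site in it. Then $dP_x/d\mu\le3L/2\le\Lambda$. All class probabilities are at least $1/(2K)$, so the small value bound holds for every $\alpha\le1$.

**Step 3. Smoothness.** Let $\varrho=\mathbb E[\eta\mid\mathbf X]$. If some group $i$ is not visited, flipping $s_i$ shows that $\varrho=0$. Otherwise each group is visited exactly once. Writing $e_i$ for the sign of the site in group $i$, and averaging first over $s$ and then over $(g,u)$, we obtain
$$\varrho=2^{-m}\Big(\prod_ie_i\Big)\frac ar\sum_g(-1)^{g\cdot v}\xi_{b,j}(g)=2^{-m}\Big(\prod_ie_i\Big)J^{-\beta/p}(\mathbf H\xi_{b,j})(v).\tag{6}$$

Let $\lambda(\mathbf Y)=\mathbb E[\eta\mid\mathbf Y]$. It does not depend on $\xi$, and $|\lambda|\le(3^N-1)/(3^N+1)$. Inputs and labels are independent given $\eta$, so Bayes' rule gives
$$p_y^0=\frac{1+\zeta_y\Theta/2}{K},\qquad\Theta=\frac{\varrho+\lambda}{1+\varrho\lambda},\qquad\frac{\partial\Theta}{\partial\varrho}\asymp1.\tag{7}$$
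Thus $\Theta(z)=\lambda(\mathbf Y_z)+c_z$ with $|c_z|\lesssim J^{-\beta/p}$ at every possible prompt $z$. Extend $\Theta$ to the cube by
$$\sum_{\mathbf Y'}\lambda(\mathbf Y')\,\varphi(\mathbf Y-\mathbf Y')+\sum_zc_z\varphi_z(\mathbf Z).$$
Each value of this function is a convex combination of $0$, some $\lambda(\mathbf Y')$ and some $\Theta(z)$, so it lies in $[-1,1]$. Its Hölder norm is bounded. Hence $\Pi_\xi\in\mathcal P(\alpha,\beta,\Lambda)$ for $Q\ge Q_0$.

**Step 4. Information.** Let $W$ collect $b$, $s$, the labels, and the groups and site indices of an episode other than the signs $e$. The law of $W$ does not depend on $\xi$. Given $W$, the index $g$ is still uniform, and the $u_j$ keep their conditional law given $(b,g)$.

Let $\varpi_\xi(\mathbf e)\ge4^{-m}$ be the conditional probability of the signs $\mathbf e\in\{\pm1\}^m$. Expanding the product of the $m$ site probabilities and using $u_j^2=1$ gives
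$$\varpi_\xi(\mathbf e)-\varpi_0(\mathbf e)=\sum_{A\ne\emptyset}\frac{a^{|A|}}r\sum_gc_{A,g}\prod_{j\in A}\xi_{b,j}(g).$$
Here $A$ ranges over sets of visited indices $j$, and the coefficients satisfy $|c_{A,g}|\le1$ and depend only on $(W,\mathbf e)$. By Step 1, the products for different $g$ are orthogonal under the law of $\xi$. Each of the at most $2^m$ terms indexed by $A$ therefore has mean square at most $a^2/r=J^{-2\beta/p}$. Data processing and the $\chi^2$ bound yield $\mathbb E_\xi\mathrm{KL}(\mathbb P_\xi\|\mathbb P_0)\lesssim\varepsilon$.

**Step 5. Conclusion.** Consider the $n$ prompts in which input $i$ lies in group $i$, all signs $e$ are $+1$, and all context labels are $1$. Each has probability at least $c/n$. By (6) and (7), condition (ii) of Lemma 8 holds with $w=1$ and $\mathbf O$ block diagonal with blocks $\mathbf H$. The lemma gives the bound.

### D.3 The Bound $\rho_T(\gamma,\alpha\beta)$

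Now let $\varepsilon=\rho_T(\gamma,\alpha\beta)$ and put
$$J=\lceil\varepsilon^{-p/\gamma}\rceil,\qquad\tau=\frac{J^{-\beta/p}}{2K},\qquad w=\tau^\alpha,\qquad L=J\wedge\lfloor\Lambda w^{-1/N}/4\rfloor,\qquad n=L^NJ.$$
Then $w\tau\asymp\varepsilon$, and (2) gives $n\gtrsim\min\{J^m,\Lambda^NJ^{1+\alpha\beta/p}\}\ge T\varepsilon$. Groups $1,\dots,N$ now have $L$ sites each, and group $m$ has $J$ sites. Let $\xi=(\xi_{b,j})$ be uniform on $[-1,1]^n$.

With probability $1-w$, the task has all inputs at $\mathbf 1=(1,\dots,1)$ and uniform labels. Otherwise draw $b\in[L]^N$ uniformly. An input then picks a uniform group. It is site $b_i$ in group $i\le N$, and a uniform site in group $m$. Class $1$ has probability $\tau(1+\xi_{b,j}/2)$ at site $j$ of group $m$, and $\tau$ at all other sites. The other classes share the remaining probability equally.

Let $\mu$ put mass $1/2$ at $\mathbf 1$ and spread the rest uniformly over groups and over sites within each group. The integral in Definition 3 is at most $2^N+w(2L)^N\le2(\Lambda/2)^N\le\Lambda^N$.

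On prompts made of sites, $p_1^0=\tau+c_z$ with $|c_z|\le\tau/2$, and the other classes have probability at least $1/K$. On the remaining prompts all classes have probability $1/K$. So $\mathbb P\{p_k^0\le t\}$ vanishes for $t<\tau/2$, is at most $w\le(2t)^\alpha$ for $\tau/2\le t<1/K$, and is at most $(Kt)^\alpha$ otherwise. The extension
$$p_1^0=\tau+(1/K-\tau)\,\varphi(\mathbf x_m-\mathbf 1)+\sum_zc_z\varphi_z,\qquad p^0_k=\frac{1-p_1^0}{K-1}\quad(k\ge2)$$
is simplex-valued and has bounded Hölder norm. Hence $\Pi_\xi\in\mathcal P(\alpha,\beta,\Lambda)$.

Conditioning on the type of task, on $b$ and on the inputs, the $\chi^2$ bound gives $\mathrm{KL}(\mathbb P_\xi\|\mathbb P_0)\le mw\tau\lesssim\varepsilon$. Finally, take the $n$ prompts with input $i$ in group $i$ and all context labels equal to $2$. Each has probability at least $cw/n$ and determines $(b,j)$. Lemma 8 applies with $\mathbf O=\mathbf I$ and $\Psi(u)=\sqrt{\tau(1+u/2)}$. This completes the proof of Theorem 5. ∎
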